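# Low-rank Parareal on short time slices: a speed limit, an instability, and a remedy

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank Parareal integrates a matrix differential equation in parallel in time, using dynamical low-rank approximation of rank $q$ as coarse solver and of rank $r>q$ as fine solver. Its known analysis requires long time slices. We ask what happens when the time interval is fixed and the number $N$ of slices grows.

Suppose that the vector field is Lipschitz and that the solution has rank larger than $q$ at some time. Started from a slightly perturbed coarse solution, the method then needs a number of iterations proportional to $N$ to reach half the mean error of the best rank-$q$ approximation. If the vector field is $C^2$ and the $q$th and $(q+1)$th singular values of the fine solution are simple, the method is also unstable. Its linearization amplifies errors exponentially in $N$, with an exponent that we determine exactly, and one iteration can turn a suitable arbitrarily small error into an error of order $N$.

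We then propose a variant in which the coarse solver acts on independent rank-$q$ blocks of the correction. Under the usual bound on the fine modeling error, it converges superlinearly up to a multiple of that error, with bounds independent of $N$ and of the singular values. For Lyapunov equations one iteration suffices.

## 1 Introduction

We consider the initial value problem

$$\dot X(t)=F(X(t)),\qquad X(0)=X_0\in\mathbb R^{m\times m},\qquad t\in[0,T],\tag{1}$$

whose solution is close to matrices of low rank. The dynamical low-rank approximation (DLRA) of Koch and Lubich [14] exploits this by evolving a matrix of prescribed rank. Carrel, Gander and Vandereycken [2] combined DLRA with the Parareal algorithm [16], taking a small rank for the coarse solver and a large rank for the fine solver. They proved error bounds for affine dissipative problems on long time slices, and left the actual speed-up to future work.

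With $N$ time slices and $k$ iterations, the speed-up of Parareal is at most $N/k$. Adding processors to a given problem is therefore useful only if $k$ grows more slowly than $N$. This holds for classical Parareal on smooth problems, because shorter slices make the coarse solver more accurate [7]. The coarse solver of [2] is different: it begins with a truncated SVD, so it does not tend to the identity as the slices shrink. How many iterations does low-rank Parareal need in this limit? As far as we know, this question has not been studied.

The closest results concern linear problems with affine coarse solvers. For normal system matrices, Angel, Götschel and Ruprecht [1] bound the norm of the iteration matrix from below when the coarse problem has fewer unknowns. Gander, Ohlberger and Rave [9, 10] show that invariant modes omitted from the coarse solver advance by one slice per iteration, and they construct coarse solvers from the SVD of the fine propagator. Our lower bounds express a similar mechanism, but here the discarded subspace depends on the iterate and the iteration is nonlinear even for linear $F$. This dependence also causes an instability. Unlike the familiar instability of Parareal for waves, which comes from phase errors [4, 11, 17], it is present even for $F=0$.

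## 2 Preliminaries and contributions

### 2.1 Dynamical low-rank approximation

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms. The truncated SVD of rank $s$ is $\mathcal T_s$, and $\mathcal T_s^\perp=I-\mathcal T_s$. In case of ties, all truncations of a matrix come from one fixed SVD. The distance to the matrices of rank at most $s$ is $d_s(Y)=\|\mathcal T_s^\perp Y\|$. It is a 1-Lipschitz function of $Y$.

Unless stated otherwise, $F$ is Lipschitz with constant $L$, and $\ell$ is a one-sided Lipschitz constant:

$$\langle X-X',F(X)-F(X')\rangle\le\ell\|X-X'\|^2 .$$

The flow of (1) is $\phi^h$. Let $\mathcal M_s$ be the manifold of matrices of rank $s$, and let $\mathcal P_Z$ be the orthogonal projection onto its tangent space at $Z$. The DLRA of rank $s$ is

$$\dot Z=\mathcal P_ZF(Z),\qquad Z(t)\in\mathcal M_s,$$

and its flow is $\psi_s^h$. A trajectory that starts at or reaches a matrix of lower rank may be continued by any curve of rank at most $s$ with $\|\dot Z\|\le\|F(Z)\|$. One choice is the DLRA of the lower rank. For $s=m$ we take the exact flow.

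Fix ranks $1\le q<r\le m$. By Grönwall's lemma, for $s\le r$ and $h\le T$,

$$\|\psi_s^h(Z)-Z\|_*\le c_0h\,(1+\|Z\|),\tag{2}$$

where $c_0$ depends only on $L$, $\|F(0)\|$, $T$ and $r$. Some of our results also use the standard assumption of [2, 12], which we need only along the computed trajectories.

**Assumption 1 (Modeling errors).** For $s\in\{q,r\}$, every trajectory of $\psi_s$ that the algorithm computes satisfies $\|\dot Z-F(Z)\|\le\varepsilon_s$.

For these trajectories, the perturbation bound of [12] reads

$$\|\psi_s^h(Z)-\phi^h(Z')\|\le e^{\ell h}\|Z-Z'\|+\varepsilon_s\,\omega(h),\qquad \omega(t)=\int_0^te^{\ell\tau}\,d\tau.\tag{3}$$

We will also use the derivative of the truncation.

**Lemma 2.1 (Derivative of the truncated SVD [5]).** Let $Y=\sum_{i=1}^m\sigma_iu_iv_i^\top$ be an SVD with $\sigma_s>\sigma_{s+1}$. Then $\mathcal T_s$ is smooth near $Y$. Its derivative at $Y$ is self-adjoint, with the following eigenvalues:

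- $1$ on $u_iv_j^\top$ for $i,j\le s$;
- $0$ on $u_iv_j^\top$ for $i,j>s$;
- $\sigma_i/(\sigma_i\mp\sigma_j)$ on $u_iv_j^\top\pm u_jv_i^\top$ for $i\le s<j$.

### 2.2 The low-rank Parareal algorithm

Let $h=T/N$ and $t_n=nh$. The fine and coarse solvers are $\mathcal F=\psi_r^h\circ\mathcal T_r$ and $\mathcal G=\psi_q^h\circ\mathcal T_q$.

**Definition 2.2 (Low-rank Parareal [2]).** Given $Y_0\in\mathcal M_r$ and perturbations $\mathcal E_n$, set $Y_0^k=Y_0$ and

$$Y_{n+1}^0=\mathcal G(Y_n^0)+\mathcal E_n,\qquad Y_{n+1}^{k+1}=\mathcal F(Y_n^k)+\mathcal G(Y_n^{k+1})-\mathcal G(Y_n^k).\tag{4}$$

The small matrices $\mathcal E_n$ serve to raise the rank of the first iterate. We put $\eta=\max_n\|\mathcal E_n\|_*$, $X_n=X(t_n)$ and $E_n^k=X_n-Y_n^k$. For $k\ge n$, the iterate $Y_n^k$ equals the fine solution $Y(t_n)$, where $Y(t)=\psi_r^t(Y_0)$.

The bounds in [2] require $e^{\ell h}(C_q+C_{r,q})<1$, where $C_q$ and $C_{r,q}$ are Lipschitz constants of $\mathcal T_q$ and $\mathcal T_r-\mathcal T_q$. Both constants are at least $1$. That theory therefore needs $\ell<0$ and $|\ell|h>\log2$, and it does not cover short slices.

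### 2.3 Contributions

In Section 3 we analyze (4) for fixed $T$ and large $N$. Theorems 3.1 and 3.2 bound the number of iterations from below. They are global and need no gap in the singular values. Theorems 3.3 and 3.4 describe the instability for $C^2$ vector fields and simple singular values.

In Section 4 we propose *blockwise low-rank Parareal*. Under Assumption 1, its error bound is independent of $N$, holds for nonlinear $F$ and either sign of $\ell$, and contains neither $\varepsilon_q$ nor a singular value gap. Section 5 works out three examples.

Throughout, $c$ and $C$ denote positive constants that may depend on the problem and on the ranks, but not on $N$, $n$ or $k$.

## 3 Low-rank Parareal on short time slices

### 3.1 Lower bounds on the number of iterations

The first result says that the part of the $k$th iterate beyond rank $q$ is no larger than what the modeling errors can create in time $kh$.

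**Theorem 3.1 (Speed limit).** Under Assumption 1, low-rank Parareal satisfies, for $0\le k<n\le N$,

$$\|E_n^k\|\ \ge\ d_q(X_n)-e^{\ell kh}\eta-(\varepsilon_q+\varepsilon_r)\,\omega(kh).\tag{5}$$

*Proof.* The matrix $\mathcal G(Y_n^{k+1})$ has rank at most $q$, and $\|\mathcal T_rY-\mathcal T_qY\|\le d_q(Y)$ for every $Y$. By (4) and (3),

$$d_q(Y_{n+1}^{k+1})\le\|\mathcal F(Y_n^k)-\mathcal G(Y_n^k)\|\le e^{\ell h}d_q(Y_n^k)+(\varepsilon_q+\varepsilon_r)\,\omega(h).$$

Moreover $d_q(Y_n^0)\le\eta$ for $n\ge1$. Induction on $k$ gives $d_q(Y_n^k)\le e^{\ell kh}\eta+(\varepsilon_q+\varepsilon_r)\omega(kh)$ for $n>k$. The claim follows since $d_q$ is 1-Lipschitz. ∎

For example, let $\ell\le0$, $d=d_q(X(T))>0$ and $\eta\le d/4$. Any iterate with $\|E_N^k\|\le d/2$ then has

$$\frac Nk\le\max\Big\{1,\ \frac{4(\varepsilon_q+\varepsilon_r)T}{d}\Big\}.$$

Section 5.1 shows that (5) can be an equality.

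Assumption 1 with constants independent of $N$ is a real restriction, since the iterates can be large (Theorem 3.4). The next result avoids it. Its proof uses that truncation splits the nuclear norm exactly: $\|Y\|_*=\|\mathcal T_qY\|_*+\|\mathcal T_q^\perp Y\|_*$.

**Theorem 3.2 (Speed limit for every Lipschitz vector field).** For all $N$ and $k$, low-rank Parareal satisfies

$$\frac1N\sum_{n=0}^{N-1}d_q(Y_n^k)\le e^{3c_0T}\Big(\frac{k+1}N\,(1+\|Y_0\|_*)+\eta\Big).\tag{6}$$

Suppose that $X(t)$ has rank larger than $q$ for some $t$, so that $\bar d=\frac1T\int_0^Td_q(X(t))\,dt>0$. Then there is $c>0$ such that, for $\eta\le c$ and all large $N$,

$$\max_n\|E_n^k\|\ge\bar d/2\qquad\text{for all }k\le cN .$$

*Proof.* By (2), every matrix $Y$ satisfies

$$\|\mathcal G(Y)\|_*\le\|\mathcal T_qY\|_*+c_0h(1+\|Y\|_*),$$

$$\|\mathcal F(Y)-\mathcal G(Y)\|_*\le\|\mathcal T_q^\perp Y\|_*+2c_0h(1+\|Y\|_*).$$

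Fix $k$ and let $M_n=\sum_{j=0}^k(1+\|Y_n^j\|_*)$. We apply these bounds to (4) and sum over $Y_{n+1}^0,\dots,Y_{n+1}^k$. The term $\|\mathcal T_qY_n^j\|_*$ appears once for each $j\le k$, and $\|\mathcal T_q^\perp Y_n^j\|_*$ appears once for each $j\le k-1$. Hence

$$M_{n+1}\le(1+3c_0h)M_n-\|\mathcal T_q^\perp Y_n^k\|_*+\eta .$$

Iterating this inequality and using $M_N\ge0$, we get

$$\sum_{n=0}^{N-1}\|\mathcal T_q^\perp Y_n^k\|_*\le e^{3c_0T}(M_0+N\eta).$$

Since $M_0=(k+1)(1+\|Y_0\|_*)$, this proves (6). For the second claim, average $\|E_n^k\|\ge d_q(X_n)-d_q(Y_n^k)$ over $n<N$. The average of $d_q(X_n)$ tends to $\bar d$. ∎

### 3.2 Amplification of small errors

One might hope that a good initial guess avoids these lower bounds. A formal argument suggests otherwise. If we drop terms of size $h$ and the fine truncation, (4) becomes

$$Y_{n+1}^{k+1}=Y_n^{k+1}-\big(\mathcal T_q^\perp Y_n^{k+1}-\mathcal T_q^\perp Y_n^k\big).$$

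This is a one-sided difference scheme for the conservation law $\partial_tY+\partial_s\mathcal T_q^\perp(Y)=0$, where $s=kh$. By Lemma 2.1, one characteristic speed is $-\sigma_{q+1}/(\sigma_q-\sigma_{q+1})<0$. For this speed, the difference is taken on the wrong side. The proofs below are motivated by this picture but do not use it.

**Assumption 2 (Simple singular values).** The function $F$ is $C^2$. The fine solution $Y(t)$ has rank $r$ on $[0,T]$, and its singular values satisfy $\sigma_{q-1}>\sigma_q>\sigma_{q+1}>\sigma_{q+2}$ there, with $\sigma_0=\infty$ and $\sigma_{m+1}=0$.

Let $\mathbf M$ be the derivative, at the fine solution, of the map $(Y_n^k)_{n=1}^N\mapsto(Y_n^{k+1})_{n=1}^N$. We use the operator norm induced by $\max_n\|\cdot\|$. Define

$$\rho(t)=\frac{\sigma_{q+1}(t)}{\sigma_q(t)}\in(0,1),\qquad \lambda_x(t)=\frac{1+x\rho(t)}{1-\rho(t)},\qquad \Lambda(x)=\int_0^T\log\lambda_x(t)\,dt .$$

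**Theorem 3.3 (Exponential amplification).** Under Assumption 2, the following hold for all large $N$.

(a) $\ c\,e^{\Lambda(0)/h}\le\|\mathbf M\|\le C\,e^{\Lambda(0)/h}$.

(b) $\ cN^{-1}e^{\Lambda(1)/h}\le\max_k\|\mathbf M^k\|\le C\,e^{\Lambda(1)/h}$, where

$$\Lambda(1)=\int_0^T\log\frac{\sigma_q(t)+\sigma_{q+1}(t)}{\sigma_q(t)-\sigma_{q+1}(t)}\,dt>0 .$$

(c) For any fixed $s<\int_0^T\frac{\rho}{1+\rho}\,dt$, we have $\|\mathbf M^k\|>1$ for all $1\le k\le s/h$.

*Proof.* Let $\Gamma(t)$ and $P(t)$ be the derivatives of $\mathcal T_q$ and $\mathcal T_r$ at $Y(t)$. The curves $\mathcal T_qY(t)$ and $Y(t)$ lie in compact subsets of $\mathcal M_q$ and $\mathcal M_r$, near which the projected vector fields are $C^2$. The derivatives of the solvers at $Y(t_n)$ therefore satisfy, uniformly in $n$,

$$\mathcal G_n'=\Gamma(t_n)+O(h),\qquad\mathcal F_n'=P(t_n)+O(h).$$

Let $e^k=\mathbf M^ke^0$ with $\max_n\|e_n^0\|\le1$, and put $D_n=\mathcal F_n'-\mathcal G_n'$. Then $e_0^k=0$ and $e_{n+1}^{k+1}=\mathcal G_n'e_n^{k+1}+D_ne_n^k$. In particular, $e_n^k=0$ for $k\ge n$. As in [7] we use a generating function, here in the index $k$. The polynomials $\hat e_n(\zeta)=\sum_{k\ge1}\zeta^{k-1}e_n^k$ satisfy $\hat e_1=0$ and

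$$\hat e_{n+1}=(\mathcal G_n'+\zeta D_n)\,\hat e_n+D_ne_n^0 .\tag{7}$$

For $|\zeta|\le1$, the operator in parentheses equals $S(t_n,\zeta)+O(h)$, where $S=\Gamma+\zeta(P-\Gamma)$.

By Lemma 2.1, $\Gamma$ and $P$ have a common orthonormal eigenbasis. The operator $P$ is a projection, and $\Gamma$ vanishes on its kernel. Thus every nonzero eigenvalue of $S$ has the form $g+\zeta(1-g)$, with $g$ an eigenvalue of $\Gamma$. These numbers $g$ lie in $[0,1/(1-\rho)]$. By Assumption 2, the largest one, $1/(1-\rho)$, is simple. Its unit eigenvector $w(t)$ can therefore be chosen $C^1$ in $t$.

*Upper bounds.* Let $|\zeta|\le x\le1$. Then $|g+\zeta(1-g)|\le g+x|1-g|\le\lambda_x$, so (7) gives

$$\|\hat e_{n+1}\|\le(1+Ch)\,\lambda_x(t_n)\|\hat e_n\|+C .$$

Since $\lambda_x\ge1/(1-\min\rho)>1$, summing a geometric series yields

$$\|\hat e_n(\zeta)\|\le C\prod_{j=0}^{N-1}\lambda_x(t_j)\le Ce^{\Lambda(x)/h}.$$

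The last step compares a Riemann sum of the Lipschitz function $\log\lambda_x$ with its integral. Taking $x=0$ gives the upper bound in (a). For $0<x\le1$, Cauchy's estimate on the circle $|\zeta|=x$ gives

$$\|\mathbf M^k\|\le C\,x^{1-k}e^{\Lambda(x)/h},\qquad k\ge1.\tag{8}$$

Taking $x=1$ gives the upper bound in (b).

*Lower bounds.* Let $\zeta=-x$ with $x\in\{0,1\}$. Then $S(t,\zeta)$ is self-adjoint and has the eigenvalue $\lambda_x(t)$ on $w(t)$. By compactness, its other eigenvalues have modulus at most $\vartheta\lambda_x(t)$ for a fixed $\vartheta<1$.

Choose $e_1^0=w(t_1)$ and $e_n^0=0$ for $n\ge2$. Write

$$a_n=\langle\hat e_n,w(t_n)\rangle,\qquad b_n=\|\hat e_n-a_nw(t_n)\|.$$

We have $\hat e_2=-\frac{\rho(t_1)}{1-\rho(t_1)}w(t_1)+O(h)$, so $|a_2|\ge c$ and $b_2\le|a_2|$ for small $h$. If $b_n\le|a_n|$ for some $n\ge2$, then (7) and $w(t_{n+1})=w(t_n)+O(h)$ give

$$|a_{n+1}|\ge(1-Ch)\lambda_x(t_n)|a_n|,\qquad b_{n+1}\le(\vartheta+Ch)\lambda_x(t_n)|a_n| .$$

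For small $h$, the inequality $b_n\le|a_n|$ thus persists, and $\|\hat e_N(-x)\|\ge ce^{\Lambda(x)/h}$. Now $\hat e_N(0)=e_N^1$, which proves (a). Also $\|\hat e_N(-1)\|\le N\max_k\|\mathbf M^k\|$, which proves (b).

*Proof of (c).* The function $\Lambda(x)-s\log x$ has derivative $\int_0^T\frac\rho{1+\rho}\,dt-s>0$ at $x=1$. We can therefore fix $x\in(0,1)$ with $\Lambda(x)-s\log x<\Lambda(1)$. Suppose that $\|\mathbf M^k\|\le1$ for some $1\le k\le s/h$. By submultiplicativity and (8),

$$\max_j\|\mathbf M^j\|=\max_{0\le j<k}\|\mathbf M^j\|\le Ce^{(\Lambda(x)-s\log x)/h}.$$

This contradicts (b) for large $N$. ∎

The exponents depend only on the ratio $\rho(t)$, so dissipation does not compensate for them. A large gap reduces them but does not remove them. For $\rho\equiv1/10$, the exponential in (b) is $(11/9)^N$.

### 3.3 Blow-up in one iteration

Theorem 3.3 concerns the linearization. We now show that the nonlinearity does not keep the error bounded.

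**Theorem 3.4 (Blow-up).** Under Assumption 2, there is $c>0$ with the following property. For every $\delta>0$ and all $N\ge N_0(\delta)$, there is a matrix $\tilde Y$ of rank $r$ with $\|\tilde Y-Y(t_1)\|\le\delta$ such that one iteration (4), applied to $Y_1^k=\tilde Y$ and $Y_n^k=Y(t_n)$ for $n\ne1$, gives

$$\max_n\|Y_n^{k+1}-Y(t_n)\|\ge cN .$$

*Proof.* We use orthonormal bases in which $Y_0=\operatorname{diag}(\sigma_1,\dots,\sigma_m)$. Put $\sigma=\sigma_{q+1}$, let $a$ be the $(q+1)$th coordinate vector, and write

$$R=\mathcal T_q^\perp Y_0=\sigma aa^\top+R',\qquad\xi=\frac{\sigma-\sigma_{q+2}}{4\sigma}\in(0,\tfrac14].$$

Then $R'a=R'^\top a=0$ and $\|R'\|_2=\sigma(1-4\xi)$.

Take $\tilde Y=QY_0Q^\top$, where $Q$ rotates the coordinates $q$ and $q+1$ by an angle in $(0,\pi/2)$. We fix this angle so small that $\|\tilde Y-Y_0\|\le\delta/2$. Then $\|\tilde Y-Y(t_1)\|\le\delta$ for small $h$.

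Write $W_n=Y_n^{k+1}$ and $Z_n=\mathcal T_qW_n$. We have $W_1=Y(t_1)$, and $W_2\to\mathcal T_qY_0+\mathcal T_q^\perp\tilde Y$ as $h\to0$. For $n\ge2$,

$$W_{n+1}=\mathcal G(W_n)+Y(t_{n+1})-\mathcal G(Y(t_n))=:Z_n+R+\Xi_n .\tag{9}$$

By (2), $\|W_{n+1}\|\le(1+Ch)\|W_n\|+C$, so $\|W_n\|\le Cn$. Using (2) again, together with the Lipschitz continuity of $t\mapsto\mathcal T_q^\perp Y(t)$, we obtain $\|\Xi_n\|\le Ct_n$. These constants do not depend on $\delta$. We can therefore fix $\tau\in(0,T]$, independent of $\delta$ and $h$, such that

$$\|\Xi_n\|\le\sigma\xi^2\qquad\text{for }t_n\le\tau .$$

We measure the alignment of $Z_n$ with $aa^\top$ by

$$x_n=a^\top Z_na,\qquad y_n=\max\{\|Z_na-x_na\|,\ \|Z_n^\top a-x_na\|\}.$$

The plan is to show that the sweep enters the region

$$x_n\ge9\sigma/\xi,\qquad y_n\le\xi x_n,\tag{10}$$

and then grows linearly inside it.

*Entering the region.* Consider the limiting recursion $\bar W_2=\mathcal T_qY_0+\mathcal T_q^\perp\tilde Y$ and $\bar W_{n+1}=\mathcal T_q\bar W_n+R$. We claim that

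$$\bar W_n=\operatorname{diag}(\sigma_1,\dots,\sigma_{q-1})\oplus B_n\oplus\operatorname{diag}(\sigma_{q+2},\dots,\sigma_m),$$

where $B_n$ is a positive semidefinite $2\times2$ matrix with one eigenvalue $\lambda_n\ge\sigma_q$ and one eigenvalue at most $\sigma$. This holds for $n=2$, because $B_2$ is the sum of two positive semidefinite rank-one matrices with traces $\sigma_q$ and $\sigma$. If it holds for $n$ and $w_n=(c_n,s_n)^\top$ is a unit eigenvector for $\lambda_n$, then

$$B_{n+1}=\lambda_nw_nw_n^\top+\operatorname{diag}(0,\sigma),\qquad\lambda_n+\sigma s_n^2\le\lambda_{n+1}\le\lambda_n+\sigma .$$

By the trace, the other eigenvalue of $B_{n+1}$ is at most $\sigma$. This proves the claim.

The matrix $B_2$ is not diagonal, so $c_2s_2\ne0$. The eigenvalue equation for $w_{n+1}$ reads

$$\lambda_{n+1}c_{n+1}=\lambda_nc_n\,w_n^\top w_{n+1},\qquad(\lambda_{n+1}-\sigma)s_{n+1}=\lambda_ns_n\,w_n^\top w_{n+1}.$$

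The inner product is nonzero, since otherwise $w_{n+1}=0$. Hence

$$\frac{s_{n+1}}{c_{n+1}}=\Big(1-\frac\sigma{\lambda_{n+1}}\Big)^{-1}\frac{s_n}{c_n}.$$

Since $\lambda_n\le Cn$, the sum $\sum1/\lambda_n$ diverges. Thus $|s_n/c_n|\to\infty$, and then $\lambda_n\to\infty$.

For the limiting recursion we have $x_n=\lambda_ns_n^2$ and $y_n/x_n=|c_n/s_n|$. So (10) holds strictly at some index $n_0$. Each $\bar W_n$ has a gap at rank $q$, so $\mathcal T_q$ is continuous there. By (9) and induction, $W_n\to\bar W_n$ as $h\to0$ for each fixed $n$. Hence $Z_{n_0}$ satisfies (10) for small $h$.

*Growth inside the region.* Suppose that (10) holds at $n$ and that $t_{n+1}\le\tau$. Let $K=\mathcal T_q^\perp W_{n+1}$, so that

$$Z_{n+1}=Z_n+\sigma aa^\top+R'+\Xi_n-K.\tag{11}$$

The matrix $Z_n+\sigma x_n^{-1}Z_naa^\top$ has rank at most $q$. Comparing $W_{n+1}$ with it gives

$$\|K\|_2\le\sigma\xi+\|R'\|_2+\sigma\xi^2=\sigma(1-3\xi+\xi^2)=:\bar\sigma\le\sigma .$$

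In particular $\|Z_{n+1}-Z_n\|_2\le3\sigma$. With (10), this shows that $x_{n+1}>0$ and

$$\xi':=\frac{y_{n+1}}{x_{n+1}}\le\frac{\xi x_n+3\sigma}{x_n-3\sigma}\le2\xi .$$

Next we use $KZ_{n+1}^\top=0$ and $K^\top Z_{n+1}=0$. They allow us to replace $a$ by $a-Z_{n+1}^\top a/x_{n+1}$ to the right of $K$, and by $a-Z_{n+1}a/x_{n+1}$ to the left. Both vectors have norm at most $\xi'$. Therefore

$$\|Ka\|\le\bar\sigma\xi',\qquad\|K^\top a\|\le\bar\sigma\xi',\qquad|a^\top Ka|\le\bar\sigma\xi'^2\le4\sigma\xi^2 .$$

Inserting these bounds into (11), we get

$$x_{n+1}\ge x_n+\sigma(1-5\xi^2)\ge x_n+\sigma/2,\qquad y_{n+1}\le\xi x_n+\sigma\xi^2+\bar\sigma\xi' .$$

The second inequality says that $\xi'(x_{n+1}-\bar\sigma)\le\xi(x_n+\sigma\xi)$. The first gives

$$x_{n+1}-\bar\sigma\ge x_n+\sigma(3\xi-6\xi^2)\ge x_n+\sigma\xi .$$

Hence $\xi'\le\xi$, and (10) holds at $n+1$.

For $n=\lfloor\tau/h\rfloor$ we conclude that $\|W_n\|\ge x_n\ge(n-n_0)\sigma/2$. Since $Y(t)$ is bounded, the theorem follows with $c=\sigma\tau/(4T)$. ∎

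**Remark 3.5.** The iterate in Theorem 3.4 is constructed, and we do not claim that it arises from the initialization in (4). Section 5.1 gives an example in which the perturbations of that initialization are amplified as well.

## 4 Blockwise low-rank Parareal

The results above have two causes. The coarse solver passes on a matrix of rank only $q$, and the iteration subtracts truncations of two different matrices. We remove both by forming the difference first and propagating all of it, in pieces of rank $q$.

Let $J(t)$ be a continuous family of linear operators on $\mathbb R^{m\times m}$ that approximates the Jacobian of $F$ along the solution. For affine $F$, we take its linear part.

**Definition 4.1 (Blockwise low-rank Parareal).** Let $p=\lceil2r/q\rceil$. Given $\Delta$ of rank at most $2r$, group its singular triplets into blocks $\Delta=\Delta_1+\dots+\Delta_p$ of rank at most $q$. Define

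$$\mathcal C_n(\Delta)=\sum_{i=1}^pZ_i(t_{n+1}),\qquad\dot Z_i=\mathcal P_{Z_i}J(t)Z_i,\qquad Z_i(t_n)=\Delta_i .$$

Each $Z_i$ evolves at its own rank and continues at the lower rank if its rank drops. Starting from $Y_0^k=Y_0$ and any $Y_n^0$ of rank at most $r$, the algorithm iterates

$$Y_{n+1}^{k+1}=\mathcal T_r\Big(\psi_r^h(Y_n^k)+\mathcal C_n(Y_n^{k+1}-Y_n^k)\Big).\tag{12}$$

Since $\mathcal C_n(0)=0$, the fine solution is still reached for $k\ge n$. The $p$ coarse solves on a slice are independent and can run concurrently. The critical path then contains one DLRA solve of rank $q$ per slice, as in (4). It also contains two SVDs of factored matrices, where (4) has one, at a cost of $O(mr^2)$ each.

Propagating the correction with a linearized equation goes back to multiple shooting [3, 11] and the derivative variant of Parareal [8]. Superposition of independent linear solves underlies ParaExp [6]. Projections after each Parareal step appear in [4], and truncated low-rank corrections in [15]. What (12) adds is the splitting into blocks, with an analysis that needs no continuity of $\mathcal C_n$ or $\mathcal T_r$.

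### 4.1 Convergence analysis

**Assumption 3 (Linearization).** For all $t\in[0,T]$ and all matrices $X'$ and $Z$:

- $\langle Z,J(t)Z\rangle\le\ell\|Z\|^2$;
- $\|F(X')-F(X(t))-J(t)(X'-X(t))\|\le\mu\|X'-X(t)\|$;
- $\|J(t)Z-\mathcal P_ZJ(t)Z\|\le\theta\|Z\|$ if $Z$ has rank at most $q$.

We put $\nu=\mu+\theta\sqrt p$. Every Lipschitz $F$ satisfies Assumption 3 with $J=\ell I$, $\theta=0$ and $\mu=L+|\ell|$, so the assumption only names constants. Operators $Z\mapsto A_1Z+ZA_2$ have $\theta=0$. A stiff term of this form can be put into $J$ and does not contribute to $\nu$.

**Lemma 4.2 (Error recursion).** Under Assumption 1 for the rank $r$ and Assumption 3, the error of (12) satisfies

$$\|E_{n+1}^{k+1}\|\le\alpha\|E_n^k\|+\beta\|E_n^{k+1}\|+\kappa,$$

where $\alpha=2\nu he^{\ell h}$, $\beta=(1+2\nu h)e^{\ell h}$ and $\kappa=3\varepsilon_r\omega(h)$.

*Proof.* Let $\Phi_n$ be the solution operator of $\dot Z=J(t)Z$ from $t_n$ to $t_{n+1}$. Since $\mathcal P_ZZ=Z$, each block satisfies $\langle Z_i,\dot Z_i\rangle\le\ell\|Z_i\|^2$. Hence $\|Z_i(t)\|\le e^{\ell(t-t_n)}\|\Delta_i\|$. Variation of constants gives $\|Z_i(t_{n+1})-\Phi_n\Delta_i\|\le\theta he^{\ell h}\|\Delta_i\|$. The blocks $\Delta_i$ are mutually orthogonal, so

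$$\|\mathcal C_n(\Delta)-\Phi_n\Delta\|\le\theta\sqrt p\,he^{\ell h}\|\Delta\|.\tag{13}$$

For any $Y$, the one-sided Lipschitz bound gives $\|X(t_n+t)-\phi^t(Y)\|\le e^{\ell t}\|X_n-Y\|$. A second use of variation of constants yields

$$\|X_{n+1}-\phi^h(Y)-\Phi_n(X_n-Y)\|\le\mu he^{\ell h}\|X_n-Y\|.\tag{14}$$

Let $\Delta=Y_n^{k+1}-Y_n^k=E_n^k-E_n^{k+1}$, let $W$ be the argument of $\mathcal T_r$ in (12), and put

$$b=\nu he^{\ell h}\big(\|E_n^k\|+\|E_n^{k+1}\|\big).$$

Combining (13), (14) for $Y_n^k$ and $Y_n^{k+1}$, and (3), we obtain

$$\|W-\phi^h(Y_n^{k+1})\|\le b+\varepsilon_r\omega(h).$$

To bound the truncation error, we compare with a DLRA trajectory, as is done for projection methods in [13]. The matrix $\psi_r^h(Y_n^{k+1})$ has rank at most $r$, so

$$\|\mathcal T_rW-W\|\le\|W-\psi_r^h(Y_n^{k+1})\|\le b+2\varepsilon_r\omega(h).$$

Finally $\|X_{n+1}-\phi^h(Y_n^{k+1})\|\le e^{\ell h}\|E_n^{k+1}\|$. Adding the last three bounds proves the lemma. ∎

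The recursion has the same form as the one in [2]. The difference is that $\alpha=O(h)$ and $\beta=1+O(h)$.

**Theorem 4.3 (Convergence independent of $N$).** Under the assumptions of Lemma 4.2, let $\gamma\ge\max_n\|E_n^0\|$, $\lambda=\max\{0,\ell+2\nu\}$ and

$$f_n=e^{(\ell+4\nu)t_n}\|X_0-Y_0\|+3\varepsilon_r\int_0^{t_n}e^{(\ell+4\nu)t}\,dt .$$

For every $h$ and all $n$ and $k$, blockwise low-rank Parareal satisfies the superlinear bound

$$\|E_n^k\|\le\frac{(2\nu t_n)^k}{k!}\,e^{\lambda t_n}\gamma+f_n .\tag{15}$$

If $\ell+4\nu<0$, it also satisfies the linear bound

$$\|E_n^k\|\le\Big(\frac{2\nu}{|\ell|-2\nu}\Big)^k\gamma+f_n .\tag{16}$$

*Proof.* Since $\alpha+\beta\le e^{(\ell+4\nu)h}$, we have $f_{n+1}\ge(\alpha+\beta)f_n+\kappa$. By Lemma 4.2, the numbers $u_n^k=\max\{0,\|E_n^k\|-f_n\}$ satisfy

$$u_{n+1}^{k+1}\le\alpha u_n^k+\beta u_n^{k+1},\qquad u_0^k=0,\qquad u_n^0\le\gamma .$$

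Let $v_n^k=\gamma\binom nk(2\nu h)^ke^{\lambda t_n}$. Then $v_n^0\ge\gamma$, and Pascal's rule gives

$$v_{n+1}^{k+1}=e^{\lambda h}\big(2\nu h\,v_n^k+v_n^{k+1}\big)\ge\alpha v_n^k+\beta v_n^{k+1}.$$

By induction $u_n^k\le v_n^k$. Now (15) follows from $\binom nkh^k\le t_n^k/k!$.

If $\ell+4\nu<0$, then $\beta<1$, and taking maxima over $n$ gives $\max_nu_n^{k+1}\le\frac\alpha{1-\beta}\max_nu_n^k$. Moreover

$$\frac\alpha{1-\beta}=\frac{2\nu h}{e^{|\ell|h}-1-2\nu h}\le\frac{2\nu}{|\ell|-2\nu},$$

which proves (16). ∎

The analysis in [2] assumes that $F$ is affine and bounds the modeling error on the whole manifold. Under these hypotheses the result takes a simple form.

**Corollary 4.4 (One iteration).** Let $F(X)=A(X)+B$ be affine with $\sup_{Z\in\mathcal M_q}\|F(Z)-\mathcal P_ZF(Z)\|<\infty$. Take $J=A$ and let Assumption 1 hold for the rank $r$. Then, for every $h$, every $\ell$ and every initial iterate,

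$$\|E_n^1\|\le e^{\ell t_n}\|X_0-Y_0\|+3\varepsilon_r\,\omega(t_n).$$

*Proof.* Clearly $\mu=0$, so by (15) it suffices to show that $\theta=0$. Replacing $Z\in\mathcal M_q$ by $sZ$ and letting $s\to\infty$ gives $A(Z)=\mathcal P_ZA(Z)$. Equivalently, $u^\top A(Z)v=0$ whenever $Z^\top u=0$ and $Zv=0$.

Now let $Z$ have lower rank, and let $u$ and $v$ satisfy the same two equations. Since $q<m$, the matrix $Z$ is a limit of matrices of rank $q$ that also satisfy them. Hence $u^\top A(Z)v=0$ again. ∎

### 4.2 Summary of the bounds

The table compares the two algorithms for fixed $T$, under the assumptions of the results cited.

| | Low-rank Parareal | Blockwise variant |
|---|---|---|
| Iterations as $N\to\infty$ | at least $cN$ (Theorem 3.2) | bounded, for any accuracy above $\max_nf_n$ (Theorem 4.3) |
| Error after an iterate with error at most $\delta$ | can reach $cN$ (Theorem 3.4) | at most $C\delta+\max_nf_n$ (Theorem 4.3) |
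| Coarse solves per slice and iteration | one | $\lceil2r/q\rceil$, independent |

**Remark 4.5 (Several blocks are necessary).** Replace $\mathcal C_n$ in (12) by any rule whose output has rank at most $p'q$. Suppose that the iterates are bounded uniformly in $N$ and that $d_q(Y_n^0)\le\eta$ for $n\ge1$. Truncation does not increase $d_s$, so (2) gives $d_{s+p'q}(Y_{n+1}^{k+1})\le d_s(Y_n^k)+Ch$. For $n>k$ it follows that

$$\|E_n^k\|\ge d_{(kp'+1)q}(X_n)-\eta-Ckh .$$

Resolving $r$ singular values of $X(T)$ in $o(N)$ iterations thus takes $kp'+1\ge r/q$ coarse solves per slice in total. In Corollary 4.4, the total is $\lceil2r/q\rceil+1$, counting the initial coarse solve. This is within a factor of about two of the minimum.

## 5 Examples

### 5.1 An explicitly solvable problem

Let $\dot X=B-X$ with $B=\operatorname{diag}(1,\rho)$, $0<\rho<1$, and $X_0=Y_0=B$. Take $q=1$ and $r=m=2$, so that the fine solver is exact.

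For $\mathcal E_n=0$, all coarse trajectories are constant and equal to $\operatorname{diag}(1,0)$. Hence (4) gives

$$Y_n^k=\operatorname{diag}\big(1,\rho(1-e^{-kh})\big),\qquad\|E_n^k\|=\rho e^{-kh},\qquad n>k .$$

Here $\ell=-1$, $\varepsilon_q=\rho$ and $\varepsilon_r=0$, so (5) is an equality.

Now take $\mathcal E_0=\epsilon w$ with $w=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, and keep the other $\mathcal E_n$ zero. The linearization of the rank-one DLRA at $\operatorname{diag}(1,0)$ has the eigenvalue $-(1-\rho)$ on $w$. With Lemma 2.1, the derivative of $\mathcal G$ at $Y_n^k$, $n>k$, multiplies $w$ by

$$g_k=\frac{e^{-(1-\rho)h}}{1-\rho(1-e^{-kh})}=1+\big((k+1)\rho-1\big)h+O(h^2)$$

for fixed $k$. So $\partial_\epsilon Y_n^k=z_n^kw$ at $\epsilon=0$, where $z_n^0=g_0^{\,n-1}$ for $n\ge1$, $z_k^k=0$, and

$$z_{n+1}^k=g_kz_n^k+(e^{-h}-g_{k-1})z_n^{k-1},\qquad n\ge k\ge1 .$$

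This is a consistent one-step method for the triangular system

$$\dot z_k=\big((k+1)\rho-1\big)z_k-k\rho z_{k-1},\qquad z_0(0)=1,\qquad z_k(0)=0\ \ (k\ge1).$$

Solving it gives, for every fixed $k$,

$$\lim_{N\to\infty}z_N^k=e^{-(1-\rho)T}\big(1-e^{\rho T}\big)^k .$$

If $\rho T>\log2$, then in this limit the first-order effect of $\mathcal E_0$ grows geometrically from one iteration to the next.

### 5.2 Lyapunov equation

The main example in [2] is $\dot X=AX+XA+CC^\top$ with $A$ symmetric negative definite. Since $AZ+ZA$ is tangent at $Z$, the DLRA satisfies Assumption 1 with $\varepsilon_q,\varepsilon_r\le\|CC^\top\|$. The speed limit (5) is therefore independent of the stiffness.

For $C=0$ it gives $\|E_N^k\|\ge d_q(X(T))-\eta$ for all $k<N$, whatever the value of $h$. Going below this level takes all $N$ iterations. In contrast, Corollary 4.4 applies for every $C$. After one iteration, the blockwise method satisfies the error bound of the sequential fine solver up to a factor of three.

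### 5.3 Riccati equation

Consider $\dot X=A^\top X+XA+C^\top C-X^2$ with $X_0=Y_0$ symmetric positive semidefinite. Then $X(t)$ is positive semidefinite for all $t$. Let $\bar Y(t)$ be the coarse solution, and let $\gamma>0$ bound both $\|X(t)-\bar Y(t)\|$ and $\|E_n^0\|$. We linearize at $\bar Y$:

$$J(t)Z=(A^\top-\bar Y(t))Z+Z(A-\bar Y(t)).$$

This operator has $\theta=0$. Suppose that Assumption 1 holds for the rank $r$ and that

$$A+A^\top\preceq-8\gamma I,\qquad24\gamma T\le\log2,\qquad7\varepsilon_rT\le\gamma .$$

The vector field is not globally Lipschitz, so we work within distance $4\gamma$ of $X(t)$. There the one-sided Lipschitz bound and Assumption 3 hold with $\ell=0$ and $\mu=6\gamma$. Indeed, for $E=X'-X$, the remainder in Assumption 3 is $(\bar Y-X)E+E(\bar Y-X)-E^2$.

The proof of Lemma 4.2 uses these bounds only along exact and fine trajectories that start from the iterates. Such a trajectory stays within $\|E_n^k\|+\varepsilon_rh$ of $X(t)$ as long as this number is below $4\gamma$. The right-hand side of (15) is at most $2\gamma+6\varepsilon_rT\le3\gamma-\varepsilon_rh$. Induction on $n$ therefore shows that (15) remains valid, and

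$$\|E_n^k\|\le2\gamma\,\frac{(12\gamma T)^k}{k!}+6\varepsilon_rT .$$

Each iteration gains a factor proportional to the coarse error, for every $N$. Here a more accurate coarse solution improves the rate in the bound as well as the initial error.

## 6 Conclusion and future work

On a fixed interval, low-rank Parareal started near the coarse solution needs a number of iterations proportional to $N$ to improve substantially on rank $q$. Its speed-up is therefore bounded independently of the number of processors. For smooth problems with simple singular values at the coarse rank, the iteration is also exponentially unstable, at a rate determined by $\sigma_{q+1}/\sigma_q$ alone. Propagating the correction in blocks gives error bounds independent of $N$, while the sequential DLRA solves keep rank at most $q$.

We have counted iterations and have not measured run times, which also depend on the SVDs and on communication. As in [2], the upper bounds require a small fine modeling error along all computed trajectories, including those that start from inaccurate iterates. The constant $\nu$ can also be large when the stiff part of $F$ is not of the form $A_1X+XA_2$, as in the parametric cookie problem of [2]. Bounds that are uniform in both $N$ and the stiffness remain open for such problems.
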